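# A SHORT PROOF FOR THE NONDEGENERATE BOUNDED ERRORS-IN-VARIABLES PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chandrasekaran, Golub, Gu, and Sayed showed that the solutions of a nondegenerate bounded errors-in-variables problem are determined by a secular equation. We give a short, self-contained proof of their theorem, including the singular case and multiple singular values. One completion of squares establishes global optimality and identifies all the minimizers.

**Key words.** errors-in-variables, total least-squares, secular equation, global optimality

**AMS subject classifications.** 15A06, 65F20, 65K10, 90C26

## 1. Introduction

When a linear model $Ax\approx b$ is fitted to measurements, the matrix $A$ may need correction as well as the vector $b$. Total least-squares [1] makes such a correction with no prior limit on its size. If $A$ is known to an accuracy $\eta$, it is more natural to admit only corrections of norm at most $\eta$ and to seek the best fit among them.

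This model is due to Chandrasekaran, Golub, Gu, and Sayed [2, 3]. They solved it for nondegenerate data, meaning that $0<\eta<\sigma_{\min}(A)$ and no admissible correction makes the system consistent. Their main result [3, Theorem 4.2] describes the solutions through shifted normal equations $(A^TA-\alpha I)x=A^Tb$. The shift is either a root of a secular equation or $\sigma_{\min}^2(A)$. The degenerate case was treated later in [4] and is not considered here.

The cost function is not convex, and the proof in [3] proceeds by elimination. It restricts the stationary points by eigenvalue interlacing, counts the secular roots on two intervals, and discards one root by computing the determinant of the Hessian. It then excludes the origin and compares the remaining candidates by continuation in a component of $b$. Multiple singular values are discussed separately. This is the only proof of the theorem known to us. (Bounded uncertainty models are also studied in [5, 6], whose full texts we have not consulted.)

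The proof given here needs none of these steps. We start from the two stationarity equations of [3]. An algebraic identity shows that if they have a solution for some $\alpha$ with $\eta^2<\alpha\le\sigma_{\min}^2(A)$, then their solutions for that $\alpha$ are exactly the global minimizers. The SVD and the intermediate value theorem then supply such an $\alpha$. This strategy comes from the trust-region literature, as explained in section 3.1. The theorem is stated in full in section 4.3.

## 2. Problem statement

Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix. The matrix $A\in\mathbb R^{m\times n}$, $m\ge n$, has full rank and singular values $\sigma_1\ge\dots\ge\sigma_n>0$. The vector $b\in\mathbb R^m$ is nonzero.

**Problem 1.** *Find all $\hat x\in\mathbb R^n$ that attain*

$$
\min_{x}\ \min_{\|\delta A\|\le\eta}\ \|(A+\delta A)x-b\|. \tag{2.1}
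$$

We impose the same nondegeneracy conditions as [3, Theorem 4.2]:

$$
0<\eta<\sigma_n,\qquad b^T\left[I-A(A^TA-\eta^2I)^{-1}A^T\right]b>0. \tag{2.2}
$$

**2.1. A geometric picture.** The following picture motivates the proof but is not used in it. Represent each $x$ by the point $(s,\rho)=(\|x\|,\|Ax-b\|)$ in the plane. A perturbation can shorten the residual by $\eta s$, so we want the lowest line of slope $\eta$ that meets the set of these points.

If $\hat x$ minimizes the quadratic $\|Ax-b\|^2-\alpha\|x\|^2$, with $\alpha>0$ and minimum value $d>0$, then the whole set lies on or above the hyperbola $\rho=\sqrt{\alpha s^2+d}$. This curve is convex and lies above its tangents. It therefore suffices to choose $\alpha$ so that the tangent at the point representing $\hat x$ has slope $\eta$. That requirement is the secular equation.

## 3. An equivalent minimization problem

We first eliminate $\delta A$, in the same way as [3]. Let

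$$
\mathcal L(x)=\|Ax-b\|-\eta\|x\|.
$$

By the triangle inequality, $\|(A+\delta A)x-b\|\ge\mathcal L(x)$ whenever $\|\delta A\|\le\eta$. If $\mathcal L(x)>0$, this bound is attained. For $x=0$ any $\delta A$ will do. For $x\ne0$ take

$$
\delta A=-\eta\,\frac{(Ax-b)\,x^T}{\|Ax-b\|\,\|x\|}, \tag{3.1}
$$

which has norm $\eta$ and gives $(A+\delta A)x-b=\mathcal L(x)\,(Ax-b)/\|Ax-b\|$.

Hence, if $\mathcal L$ is positive everywhere, Problem 1 has the same solutions and optimal value as the next problem. Positivity will come out of section 4.

**Problem 2.** *Find all global minimizers of $\mathcal L$ on $\mathbb R^n$.*

**3.1. Connections to trust-region and backward error problems.** Certifying a global minimum by a positive semidefinite shifted matrix is the method of Gay [7], Sorensen [8], and Moré and Sorensen [9] for the trust-region problem. Adding a null vector when that matrix is singular is their treatment of the "hard case." Similar optimality conditions hold for regularized quadratics and for trust-region problems coupled to convex programs [10, 11, 12]. Our identity (4.3) is an analogue, for a difference of norms, of the identity recorded by Carmon and Duchi [13, section 2.1] for cubic regularization.

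The closest argument we know is that of Yang, Xia, and Wang [14, section 4.2]. To minimize the backward error $\|Ax-b\|/(\|A\|\|x\|+\|b\|)$, they determine when an inequality of the form $\|Ax-b\|\ge\mu+\eta\|x\|$ holds for all $x$. Their multiplier plays the role of $\alpha$, and the elementary direction of their duality argument corresponds to the lower bound that we draw from (4.3). They obtain the multiplier from a theorem of the alternative, which rests on convex separation and on a description of the joint range of two quadratic functions. They then recover a minimizer from auxiliary trust-region problems. Here the multiplier is constructed directly, and the minimizers are read off from the equality case of (4.3).

**3.2. The nondegeneracy condition and the secular function.** Write the SVD of $A$, and the corresponding coordinates of $b$, as

$$
A=U\begin{bmatrix}\Sigma\\0\end{bmatrix}V^T,\qquad
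U^Tb=\begin{bmatrix}b_1\\b_2\end{bmatrix},\qquad
b_1=(c_1,\dots,c_n)^T, \tag{3.2}
$$

with $U,V$ orthogonal and $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_n)$. The secular function of [3] is

$$
\mathcal G(\alpha)=\sum_{i=1}^n\frac{(\sigma_i^2-\eta^2)\,c_i^2}{(\sigma_i^2-\alpha)^2}-\frac{\eta^2\|b_2\|^2}{\alpha^2}. \tag{3.3}
$$

In these coordinates the second condition in (2.2) reads

$$
0<\|b_2\|^2-\eta^2\sum_{i=1}^n\frac{c_i^2}{\sigma_i^2-\eta^2}=-\eta^2\,\mathcal G(\eta^2). \tag{3.4}
$$

Thus $\mathcal G(\eta^2)<0$ and $b_2\ne0$. On $[\eta^2,\sigma_n^2)$ every term of the sum in (3.3) is continuous and nondecreasing, while $-\eta^2\|b_2\|^2/\alpha^2$ is continuous and strictly increasing. So $\mathcal G$ has at most one root in $(\eta^2,\sigma_n^2)$. Let $\hat\alpha$ be this root if it exists, and let $\hat\alpha=\sigma_n^2$ otherwise.

Let $k\ge1$ be the multiplicity of $\sigma_n$, and let $U_n$ consist of columns $n-k+1,\dots,n$ of $U$, so that $U_n^Tb=(c_{n-k+1},\dots,c_n)^T$. We write $\bar\Sigma$, $\bar b_1$, and $\bar{\mathcal G}$ for $\Sigma$, $b_1$, and $\mathcal G$ with these $k$ indices omitted. If $k=n$, then $\bar\Sigma$, $\bar b_1$, and the sum in $\bar{\mathcal G}$ are empty. Note that $\bar{\mathcal G}$ is continuous at $\sigma_n^2$.

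## 4. Solving the minimization problem

For a fixed $\alpha\in(\eta^2,\sigma_n^2]$, consider the equations

$$
(A^TA-\alpha I)x=A^Tb, \tag{4.1}
$$

$$
\alpha\|x\|=\eta\|Ax-b\|. \tag{4.2}
$$

**4.1. Completing the square.** Suppose that $\hat x$ satisfies both equations, and put $r=A\hat x-b$. Then $A^Tr=\alpha\hat x$ and $\alpha\|\hat x\|=\eta\|r\|$. For an arbitrary $x\in\mathbb R^n$ let

$$
h=x-\hat x,\qquad t=\|x\|-\|\hat x\|.
$$

Expanding $\|\hat x+h\|^2=(\|\hat x\|+t)^2$ gives $2\hat x^Th=2\|\hat x\|t+t^2-\|h\|^2$. Therefore

$$
\begin{aligned}
\|Ax-b\|^2&=\|r\|^2+2\alpha\,\hat x^Th+\|Ah\|^2\\
&=\|r\|^2+2\eta\|r\|t+\alpha t^2+\|Ah\|^2-\alpha\|h\|^2,
\end{aligned}
$$

that is,

$$
\boxed{\ \|Ax-b\|^2=(\|r\|+\eta t)^2+(\alpha-\eta^2)\,t^2+h^T(A^TA-\alpha I)h.\ } \tag{4.3}
$$

The last two terms are nonnegative because $\eta^2<\alpha\le\sigma_n^2$. Hence $\|Ax-b\|\ge\|r\|+\eta t$, which is the inequality $\mathcal L(x)\ge\mathcal L(\hat x)$. So every solution of (4.1)–(4.2) is a global minimizer.

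Conversely, suppose $\mathcal L(x)=\mathcal L(\hat x)$. Then $\|Ax-b\|=\|r\|+\eta t$, and the last two terms of (4.3) vanish. Since $A^TA-\alpha I$ is positive semidefinite, we get $(A^TA-\alpha I)h=0$, so $x$ satisfies (4.1). Since $\alpha>\eta^2$, we get $t=0$. Thus $\|x\|=\|\hat x\|$ and $\|Ax-b\|=\|r\|$, so $x$ satisfies (4.2).

Finally, $\hat x\neq0$, for otherwise (4.2) would give $b=0$. Using $\|r\|=\alpha\|\hat x\|/\eta$ to evaluate $\mathcal L(\hat x)$, we obtain the following lemma.

**Lemma 4.1.** *Let $\eta^2<\alpha\le\sigma_n^2$, and suppose that (4.1)–(4.2) have a solution $\hat x$. Then the global minimizers of $\mathcal L$ are exactly the solutions of (4.1)–(4.2) for this $\alpha$, and*

$$
\min_x\mathcal L(x)=\frac{\alpha-\eta^2}{\eta}\,\|\hat x\|>0.
$$

**4.2. Solving for $\hat x$.** It remains to solve (4.1)–(4.2) for $\alpha=\hat\alpha$. With $y=V^Tx$, equation (4.1) becomes

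$$
(\sigma_i^2-\hat\alpha)\,y_i=\sigma_ic_i,\qquad i=1,\dots,n. \tag{4.4}
$$

This says that $\sigma_iy_i-c_i=\hat\alpha y_i/\sigma_i$, and so it implies

$$
\|Ax-b\|^2=\hat\alpha^2\sum_{i=1}^n \frac{y_i^2}{\sigma_i^2}+\|b_2\|^2.
$$

Given (4.4), equation (4.2) is therefore equivalent to

$$
\sum_{i=1}^n\Big(1-\frac{\eta^2}{\sigma_i^2}\Big)y_i^2-\frac{\eta^2\|b_2\|^2}{\hat\alpha^2}=0. \tag{4.5}
$$

**I. The case $\hat\alpha<\sigma_n^2$.** The only solution of (4.4) is $y_i=\sigma_ic_i/(\sigma_i^2-\hat\alpha)$. For this $y$ the left side of (4.5) is $\mathcal G(\hat\alpha)$, which is zero. So (4.1)–(4.2) have exactly one solution,

$$
\hat x=V(\Sigma^2-\hat\alpha I)^{-1}\Sigma b_1=(A^TA-\hat\alpha I)^{-1}A^Tb. \tag{4.6}
$$

**II. The case $\hat\alpha=\sigma_n^2$.** Here $\mathcal G$ has no root in $(\eta^2,\sigma_n^2)$. By (3.4) and the intermediate value theorem, it is negative on that whole interval. This forces $U_n^Tb=0$, since otherwise $\mathcal G(\alpha)\to+\infty$ as $\alpha\uparrow\sigma_n^2$. Hence $\mathcal G=\bar{\mathcal G}$ on the interval, and $\bar{\mathcal G}(\sigma_n^2)\le0$ by continuity.

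The first $n-k$ equations in (4.4) determine $y_1,\dots,y_{n-k}$ as before. The last $k$ read $0=0$ and leave the vector $z\in\mathbb R^k$ of remaining coordinates free. Equation (4.5) becomes

$$
\bar{\mathcal G}(\sigma_n^2)+\Big(1-\frac{\eta^2}{\sigma_n^2}\Big)\|z\|^2=0.
$$

The solutions of (4.1)–(4.2) thus form the nonempty set of vectors

$$
\hat x=V\begin{bmatrix}(\bar\Sigma^2-\sigma_n^2I)^{-1}\bar\Sigma\,\bar b_1\\ z\end{bmatrix},\qquad
\|z\|=\sigma_n\sqrt{\frac{-\bar{\mathcal G}(\sigma_n^2)}{\sigma_n^2-\eta^2}}. \tag{4.7}
$$

**4.3. Statement of the solution.** We can now state the theorem of Chandrasekaran, Golub, Gu, and Sayed [3, Theorem 4.2], together with the uniqueness assertions that follow it there.

**Theorem 4.2.** *Let $A\in\mathbb R^{m\times n}$, $m\ge n$, have full rank, let $b\in\mathbb R^m$ be nonzero, and assume the nondegeneracy conditions (2.2). In the notation of section 3.2, the secular function $\mathcal G$ has at most one root in $(\eta^2,\sigma_n^2)$. Let $\hat\alpha$ be that root, or $\sigma_n^2$ if there is none.*

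1. *If $\hat\alpha<\sigma_n^2$, then Problem 1 has the unique solution*
$$
\hat x=(A^TA-\hat\alpha I)^{-1}A^Tb.
$$
*This case always occurs when $U_n^Tb\ne0$.*

2. *If $\hat\alpha=\sigma_n^2$, then $U_n^Tb=0$ and $\bar{\mathcal G}(\sigma_n^2)\le0$, and the solutions of Problem 1 are exactly the vectors (4.7). When $\bar{\mathcal G}(\sigma_n^2)<0$, there are two of them if $k=1$, and they form a sphere of dimension $k-1$ if $k>1$. When $\bar{\mathcal G}(\sigma_n^2)=0$, they coincide in a single point.*

*In both cases the optimal value is $(\hat\alpha-\eta^2)\|\hat x\|/\eta$, and it is attained by the perturbation (3.1) with $x=\hat x$.*

*Proof.* The assertion about roots was proved in section 3.2. By section 4.2, equations (4.1)–(4.2) are solvable for $\alpha=\hat\alpha$, with solution set (4.6) or (4.7), and the second case requires $U_n^Tb=0$ and $\bar{\mathcal G}(\sigma_n^2)\le0$. By Lemma 4.1, this set is the set of global minimizers of $\mathcal L$, and the minimum is the stated positive number. In particular $\mathcal L$ is positive everywhere, so section 3 shows that Problems 1 and 2 have the same solutions and value. ∎

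*Remark.* In [3] the case $\hat\alpha=\sigma_n^2$ is said to give two or more solutions. That count must allow for coincidence when $\bar{\mathcal G}(\sigma_n^2)=0$, as formula (4.15) of [3] also shows. For example, take

$$
A=\begin{bmatrix}5&0\\0&4\\0&0\end{bmatrix},\qquad b=\begin{bmatrix}27\\0\\64\end{bmatrix},\qquad\eta=3.
$$

Then $\bar{\mathcal G}(\alpha)=\big(108/(25-\alpha)\big)^2-(192/\alpha)^2$. This function agrees with $\mathcal G$ and is negative on $[9,16)$, and it vanishes at $16=\sigma_2^2$. So (2.2) holds and $\hat\alpha=\sigma_2^2$, yet $\hat x=(15,0)^T$ is the only solution. The optimal value is $35$.

## 5. Conclusion

Under the nondegeneracy conditions (2.2), the solution of the bounded errors-in-variables problem follows from the identity (4.3) and the behavior of the secular function on a single interval. The identity also explains why that interval is $(\eta^2,\sigma_n^2]$: each endpoint controls the sign of one of the two remainder terms. No other stationary point has to be examined, and the multiplicity of $\sigma_n$ enters only as the number of components of $z$ in (4.7).

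## REFERENCES

[1] G. H. Golub and C. F. Van Loan, *An analysis of the total least squares problem*, SIAM J. Numer. Anal., 17 (1980), pp. 883–893.

[2] S. Chandrasekaran, G. H. Golub, M. Gu, and A. H. Sayed, *Best-fit parameter estimation for a bounded errors-in-variables model*, in Proceedings of the 1997 American Control Conference, vol. 1, pp. 166–170.

[3] S. Chandrasekaran, G. H. Golub, M. Gu, and A. H. Sayed, *An efficient algorithm for a bounded errors-in-variables model*, SIAM J. Matrix Anal. Appl., 20 (1999), pp. 839–859.

[4] S. Chandrasekaran, M. Gu, A. H. Sayed, and K. E. Schubert, *The degenerate bounded errors-in-variables model*, SIAM J. Matrix Anal. Appl., 23 (2001), pp. 138–166.

[5] G. A. Watson, *Data fitting problems with bounded uncertainties in the data*, SIAM J. Matrix Anal. Appl., 22 (2001), pp. 1274–1293.

[6] K. E. Schubert, *A New Look at Robust Estimation and Identification*, Ph.D. thesis, University of California, Santa Barbara, 2003.

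[7] D. M. Gay, *Computing optimal locally constrained steps*, SIAM J. Sci. Statist. Comput., 2 (1981), pp. 186–197.

[8] D. C. Sorensen, *Newton's method with a model trust region modification*, SIAM J. Numer. Anal., 19 (1982), pp. 409–426.

[9] J. J. Moré and D. C. Sorensen, *Computing a trust region step*, SIAM J. Sci. Statist. Comput., 4 (1983), pp. 553–572.

[10] Y. Nesterov and B. T. Polyak, *Cubic regularization of Newton method and its global performance*, Math. Program., 108 (2006), pp. 177–205.

[11] Y. Hsia, R.-L. Sheu, and Y.-X. Yuan, *On the p-regularized trust region subproblem*, preprint, arXiv:1409.4665, 2014.

[12] M. Song, Y. Xia, and H. Liu, *Local optimality conditions for a class of hidden convex optimization*, preprint, arXiv:2109.03110, 2021.

[13] Y. Carmon and J. C. Duchi, *Gradient descent efficiently finds the cubic-regularized non-convex Newton step*, preprint, arXiv:1612.00547, 2016.

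[14] M. Yang, Y. Xia, and S. Wang, *Unifying Farkas lemma and S-lemma: New theory and applications in nonquadratic nonconvex optimization*, preprint, arXiv:2109.03001, 2021.
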